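# A sharp threshold for the lattice reformulation of decomposable knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the feasibility of $ax=a_0$, $x\in\mathbb Z^n_{\ge0}$, when $a=pM+r$ and one branching on $px$ proves infeasibility. The lattice reformulation of Aardal, Hurkens, and Lenstra is known to find this proof if $M$ is large enough. We determine how small $M$ may be before the reformulation stops helping.

Let $A=|a|$, write $M/|r|=2^{\theta\sqrt{\log_2A}}$, and assume that $A/\min_ia_i=2^{o(\sqrt{\log A})}$. For fixed $\theta>1$ the search tree of the reformulation, computed by standard LLL reduction, has at most $A^{(\theta-\sqrt{\theta^2-1})^2+o(1)}$ nodes, and we construct instances showing that this exponent is best possible. For fixed $\theta<1$ we construct instances that need $(M/|r|)^{(1-o(1))n}$ nodes, which is superpolynomial in $A$. Both lower bounds hold for every rule that branches on the new variables, and they also hold with the Frobenius number as right-hand side.

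Finally, suppose that learning with errors is hard for subexponential moduli. Then no deterministic polynomial time algorithm that computes the basis from $a$ alone keeps the ordered search tree polynomial in $A$ down to $M/|r|=\exp((\ln A)^{1/2-\varepsilon})$.

*AMS subject classification:* Primary: 90C10. Secondary: 11H06, 68Q17.
*Key words:* Lattice basis reduction, Decomposable knapsacks, Lower bounds, Learning with errors.

# 1 Introduction

## 1.1 Problem Statement and Summary of Results

Let $a=(a_1,\dots,a_n)$ be a vector of positive integers with greatest common divisor one, and let $a_0$ be a positive integer. We want to prove that the simplex

$$P=\{x\in\mathbb R^n:\ ax=a_0,\ x\ge0\}$$

has no integer point. The largest $a_0$ for which this is true is the Frobenius number $F(a)$.

Aardal and Lenstra (2002) considered vectors of the form

$$a=pM+r,\qquad p\in\mathbb Z^n_{>0},\quad M\in\mathbb Z_{>0},\quad r\in\mathbb Z^n\setminus\{0\}.\tag{1}$$

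We call $G=M/|r|$ the *gap* of the decomposition, and we always assume that $G\ge2$. A right-hand side $a_0$ is *certified* if $px\notin\mathbb Z$ for all $x\in P$. Aardal and Lenstra bound $F(a)$ from below by producing large certified right-hand sides. Such instances are hard for ordinary branch-and-bound. They also argue that, for $M$ large compared with $p$ and $r$, the reformulation of Aardal, Hurkens, and Lenstra (2000) turns $p$ into the last coordinate direction. A search that starts with the last variable then ends at once.

We ask how far the condition on $M$ can be weakened. Let $A=|a|$ and $\kappa=A/\min_ia_i$. Let $\delta\in(1/4,1)$ be the parameter of the basis reduction algorithm, and put

$$\alpha=\frac1{\delta-1/4},\qquad \tau=\sqrt{\ln\alpha\,\ln A},\qquad f(\theta)=\left(\theta-\sqrt{\theta^2-1}\right)^2 .$$

The standard choice $\delta=3/4$ gives $\alpha=2$ and $e^\tau=2^{\sqrt{\log_2A}}$. For certified right-hand sides and $\ln\kappa=o(\tau)$, Theorems 2 and 3 give the following picture.

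| Gap | Worst-case number of search nodes |
|---|---|
| $G>\sqrt{\alpha A}$ | $1$ |
| $\ln G\sim\theta\tau$, $\ \theta>1$ | $A^{f(\theta)+o(1)}$, where $f(\theta)<1$ |
| $\ln G\sim\theta\tau$, $\ 0<\theta<1$ | at least $G^{(1-o(1))n}$, with $n=\Theta((\ln A)^c)$ for any fixed $c>1/2$ |

So the worst case jumps at $G=e^\tau$ from sublinear to superpolynomial in $A$. On the instances behind the last row, the reformulation does not improve the exponent of complete enumeration in the original variables.

Our second topic is whether a better algorithm for choosing the basis could move the threshold substantially. A basis that yields a one-node tree always exists, so any obstruction has to be computational. In Theorem 8 we assume that learning with errors (LWE) is hard for subexponential moduli. We show that every deterministic polynomial time algorithm that computes a basis from $a$ then produces ordered search trees with $G^{(1-o(1))n}$ nodes, on certified instances with $\ln G\ge(\ln A)^{1/2-\varepsilon}$. Under this assumption the square root in $\tau$ is optimal.

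## 1.2 Reformulations and Approximate Common Divisors

The closest earlier work is that of Krishnamoorthy and Pataki (2009). They gave a rigorous analysis of the reformulation for the knapsacks (1), and proved that branching on the last variable is equivalent to branching on $px$ once $M$ is large. For LLL-reduced bases their condition on $M$ contains a factor exponential in $n$. Aardal and Wolsey (2010) treat more general decompositions. Pataki and Tural (2008) and Pataki, Tural, and Wong (2010) need no decomposition, but they require the coefficients to have a number of digits at least quadratic in $n$. All of these results are sufficient conditions, and we know of no earlier matching lower bound.

In cryptography, recovering $M$ from (1) is the approximate common divisor problem of Howgrave-Graham (2001) and van Dijk et al. (2010). Heuristic analyses of lattice attacks on random instances lead to the same order $\sqrt{\ln A}$ for $\ln G$. Cheon and Lee (2015) obtained approximation factors $2^{\sqrt{\log\det L}}$ for integer lattices $L$, and Ducas and van Woerden (2021) proved a bound of this type for LLL on $q$-ary lattices. Our upper bound starts from the observation underlying such results: a reduced basis of an integer lattice of small determinant has room for only a short descent of its Gram–Schmidt lengths. The exact exponent of the tree size and the matching instances are what we add.

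Cheon and Stehlé (2015) reduced LWE to the approximate common divisor problem. The first step in the proof of Theorem 8 is a version of their reduction, using the packing of digits of Brakerski et al. (2013). The second step follows the pattern of Ajtai (1996), in which an algorithm is run on random combinations whose coefficients it cannot see. Del Pia (2026) recently showed that 0/1 programming over polytopes of Chvátal rank one is as hard as lattice problems, including LWE. Hardness of deciding feasibility would not suffice for Theorem 8, since our trees are larger than any polynomial in $A$, while dynamic programming decides feasibility within such a bound.

## 1.3 Notation

We write $|x|$ for the Euclidean length of $x$, $e_i$ for the $i$th unit vector, and $\|\xi\|$ for the distance from a real number $\xi$ to the nearest integer. Let

$$L_0=\{x\in\mathbb Z^n: ax=0\},\qquad L_C=\{x\in L_0: px=0\}.$$

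The determinant of $L_0$ is $A$, see Theorem 2 of Aardal and Lenstra (2002). The vector $p$ is not parallel to $a$, since $p=ka$ would give $|r|=(kM-1)A>M/2$. Hence $L_C$ has rank $n-2$.

For a basis $b_1,b_2,\dots$ we denote the Gram–Schmidt vectors by $b_j^*$, and we put $\beta_j=|b_j^*|$ and $\mu_{ji}=\langle b_j,b_i^*\rangle/\beta_i^2$. The basis is *reduced* if $|\mu_{ji}|\le1/2$ for $i<j$ and

$$\beta_j^2+\mu_{j,j-1}^2\beta_{j-1}^2\ge\delta\beta_{j-1}^2\qquad\text{for } j\ge2.\tag{2}$$

This implies $\beta_j\ge\beta_{j-1}/\sqrt\alpha$. By LLL we mean the algorithm of Lenstra, Lenstra, and Lovász (1982). It size-reduces the vectors from left to right and exchanges the first pair that violates (2).

# 2 The Reformulation and the Size of the Search Tree

Aardal, Hurkens, and Lenstra (2000) apply LLL to the columns of

$$\begin{pmatrix}I&0\\0&N_1\\N_2a&-N_2a_0\end{pmatrix}.\tag{3}$$

They prove that, for sufficiently large weights $N_1$ and $N_2$, the first $n-1$ output vectors vanish in the last two rows and form a basis $B_0=(b_1,\dots,b_{n-1})$ of $L_0$. We fix any such weights exceeding $2\sqrt\alpha A$, and we call the result the *AHL basis*.

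Let $B_0$ be any basis of $L_0$, and let $x_f$ be an integer solution of $ax=a_0$. The substitution $x=x_f+B_0y$ transforms $P$ into

$$Q=\{y\in\mathbb R^{n-1}:\ x_f+B_0y\ge0\}.$$

The *ordered search* of Aardal and Lenstra fixes $y_{n-1},y_{n-2},\dots$ in turn. Its nodes at depth $k$ are the integer tuples $(y_{n-k},\dots,y_{n-1})$ that extend to a point of $Q$. We denote the number of nodes, including the root, by $T$. If $a_0$ is certified and $b_1,\dots,b_{n-2}\in L_C$, then $T=1$.

To cover other branching rules, let $T_{\rm box}$ be the least number of boxes (products of intervals) that are disjoint from $Q$ and together contain $\mathbb Z^{n-1}$. Every branch-and-bound tree that proves infeasibility by branching on the variables $y_j$ has at least $T_{\rm box}$ leaves. Each node of the ordered search discards two such boxes, so $T\ge T_{\rm box}/2$.

Besides reducedness, we need one property of the algorithm itself.

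**Lemma 1** *The AHL basis satisfies $\beta_j\ge1$ for all $j$.*

**Proof:** The Gram–Schmidt lengths of (3) are at least one, and size reduction does not change them. An exchange replaces $\beta_{j-1}$ by a number between $\beta_j$ and $\beta_{j-1}$, and it preserves the product $\beta_{j-1}\beta_j$. So the minimum never decreases. □

**Theorem 2** *Suppose that $\ln G>\tau$, and let $\sigma=\ln G-\sqrt{(\ln G)^2-\tau^2}$. Then all but the last $\lfloor2\sigma/\ln\alpha\rfloor$ vectors of the AHL basis belong to $L_C$, and for every certified $a_0$*

$$\ln T\le\frac{\sigma^2+2\sigma\ln(2\kappa)}{\ln\alpha}.$$

*In particular:*

1. *If $\ln G=(\theta+o(1))\tau$ with $\theta>1$, and $\ln\kappa=o(\tau)$, then $T\le A^{f(\theta)+o(1)}$.*
2. *If $G>\sqrt{\alpha A}$, then $T=1$. This holds whenever $M>2\alpha|p||r|^2$.*

**Proof:** Let $w$ be the orthogonal projection of $p$ onto $a^\perp$, and let $t=-\ln|w|$. Since $p=(a-r)/M$, we have $t\ge\ln G$. Let $j$ be the first index with $pb_j\ne0$, and put $k=n-1-j$. Then $|\langle w,b_j^*\rangle|=|pb_j|\ge1$, so $\beta_j\ge e^t$.

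We first study the numbers $z_l=\min\{t,\ln\beta_{j+l}\}$ for $0\le l\le k$. Put $\gamma=\frac12\ln\alpha$. By reducedness, Lemma 1, and $\prod_i\beta_i=A$,

$$z_0=t,\qquad z_{l+1}\ge z_l-\gamma,\qquad \gamma\sum_lz_l\le\gamma\ln A=\tau^2/2 .$$

Let $v=\min_lz_l\ge0$. The intervals $(z_l-\gamma,z_l]$ cover $(v,t]$. Hence $\gamma\sum_l\phi(z_l)\ge\int_v^t\phi$ for every nonnegative nondecreasing function $\phi$ on $[v,t]$.

The choice $\phi(\xi)=\xi$ gives $v\ge u$, where $u=\sqrt{t^2-\tau^2}>0$. The choice $\phi(\xi)=\xi-v$ gives $\gamma\sum_l(z_l-v)\ge(t-v)^2/2$. Using $v+u^2/v\ge2u$, we obtain

$$\gamma(k+1)\le\frac{\tau^2-(t-v)^2}{2v}=t-\frac12\Big(v+\frac{u^2}v\Big)\le t-u\tag{4}$$

and

$$\begin{aligned}\gamma\sum_l(t-z_l)&\le(t-v)\,\frac{\tau^2-(t-v)^2}{2v}-\frac{(t-v)^2}2\\&=\frac12\Big(t^2+u^2-t\Big(v+\frac{u^2}v\Big)\Big)\le\frac{(t-u)^2}2.\end{aligned}\tag{5}$$

The difference $t-u$ decreases with $t$, so $t-u\le\sigma$. The statement about $L_C$ now follows from (4).

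Next, let $a_0$ be certified. The values $a_0p_i/a_i$ of $px$ at the vertices of $P$ lie in an interval of length less than one. So there is a real $\lambda$ with $|p_i-\lambda a_i|\le a_i/(2a_0)$ for all $i$, and therefore $|w|\le A/(2a_0)$. The diameter of $P$ is at most $\sqrt2a_0/\min_ia_i\le\kappa e^t$.

If $y_j,\dots,y_{n-1}$ are integers, then so is $px$. Hence the tree has depth at most $k$. A node that branches on $y_{j+l}$ has at most $1+\kappa e^t/\beta_{j+l}\le2\kappa e^{t-z_l}$ children. Summing over the levels gives

$$T\le(2\kappa)^{k+1}\exp\Big(\sum_l(t-z_l)\Big),$$

and (4) and (5) yield the bound on $\ln T$.

Statement 1 follows by substitution. If $2\ln G>\ln\alpha+\ln A$, then $(\ln G)^2-\tau^2>(\ln G-\ln\alpha)^2$. So $\sigma<\ln\alpha$ and $k=0$. The last claim follows from $A\le2M|p|$. □

**Example 1** The first example of Aardal and Lenstra has $a=(12223,12224,36672)$, $M=12223$, and $r=(0,1,3)$, and its right-hand side is certified. Here $G>3800$ and $\sqrt{2A}<300$, so the search ends at the root. For an asymptotic illustration take $\theta=5/4$. Theorem 2 then allows $A^{1/4+o(1)}$ nodes. □

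# 3 The Class of Instances

We now show that neither the exponent $f(\theta)$ nor the condition $\theta>1$ can be improved.

**Theorem 3** *Fix $\delta\in(1/4,1)$ and $\theta>0$. In each case below there is a sequence of vectors (1) with $A\to\infty$, $r=e_2$, $\kappa=O(\sqrt n)$, and $\ln G=(\theta+o(1))\tau$, for which the AHL basis has the stated property.*

1. *If $\theta>1$ and $\varepsilon>0$: $\ n=\Theta(\sqrt{\ln A})$ and $T_{\rm box}\ge A^{f(\theta)-\varepsilon}$.*
2. *If $\theta<1$ and $c>1/2$: $\ n=\Theta((\ln A)^c)$ and $T_{\rm box}\ge G^{(1-o(1))n}$.*

*The bounds hold for $a_0=F(a)$, and also for a certified $a_0$ with $a_0/a_i\ge G^{1-o(1)}$ for all $i$.*

The idea is to prescribe the output of LLL. We let the Gram–Schmidt lengths decrease geometrically, starting from about $M$, at a rate that (2) permits. Below the threshold the determinant is large enough for this descent to reach one, and further variables can then be appended almost for free. We also arrange that $pb_j\ne0$ for all but a bounded number of indices $j$. In the variables $y$ the instance then behaves like the example of Jeroslow (1974).

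## 3.1 Triangular Bases

Put $S_j=a_1^2+\dots+a_j^2$ and $d_j=\gcd(a_1,\dots,a_j)/\gcd(a_1,\dots,a_{j+1})$. If $x\in L_0$ is supported on the first $j+1$ coordinates, then $x_{j+1}$ is a multiple of $d_j$, and the value $d_j$ occurs. Choosing such a vector $b_j$ with last entry $\pm d_j$ for each $j$ gives a basis of $L_0$, which we call *triangular*. With positive signs we have

$$b_i^*=d_i\Big(e_{i+1}-\frac{a_{i+1}}{S_i}(a_1,\dots,a_i,0,\dots,0)\Big),\qquad\beta_i^2=d_i^2\,\frac{S_{i+1}}{S_i}.\tag{6}$$

Using $ab_j=0$, we find for $i<j$ that

$$\mu_{ji}=\frac{(b_j)_{i+1}}{d_i}+\frac{a_{i+1}}{d_iS_{i+1}}\sum_{l>i+1}a_l(b_j)_l.\tag{7}$$

Aardal and von Heymann (2014) studied the triangular part of reduced kernel bases for random $a$. We need the following deterministic statement, which is proved in the Appendix.

**Lemma 4** *Suppose that a triangular basis satisfies*

$$\beta_j^2+\|\mu_{j,j-1}\|^2\beta_{j-1}^2>\delta\beta_{j-1}^2\qquad\text{for }2\le j\le n-1.\tag{8}$$

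*Then the AHL basis is triangular. If $|\mu_{ji}|<1/2$ for all $i<j$, then its $j$th vector is $\pm b_j$.*

## 3.2 The Coefficients $a_1,\dots,a_n$

Fix $\rho\in(1,\sqrt\alpha)$. Since $\rho^{-2}>\delta-1/4$, we can fix $\mu\in(0,1/2)$ with $\rho^{-2}+\mu^2>\delta$. Let $K$ be a prime that is sufficiently large in terms of $\delta$, $\rho$, and $\mu$; in particular $1+1/K<\rho$. By the prime number theorem there is a constant $\Gamma>K$ such that $[\xi,(1+1/K)\xi]$ contains two primes for every $\xi\ge\Gamma$. Implied constants in this section may depend on all of these choices.

Let $M$ be a large prime, and let $m\ge2$ satisfy $KM\rho^{1-m}\ge\Gamma$. The construction has three stages. A *short* instance uses only the first stage and has $n=m+1$. A *long* instance has $m$ as large as possible and uses all three.

*Stage 1.* Put $d_1=KM$. For $2\le j\le m$ choose a prime $d_j\neq M$ with

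$$KM\rho^{1-j}\le d_j\le(1+1/K)KM\rho^{1-j}.$$

Then $d_1>d_2>\dots>d_m>K$. Let $D_j=d_j\cdots d_m$ and $D_{m+1}=1$.

The congruence $sD_2\equiv1\pmod M$ has two solutions in $[M,3M)$. Let $s$ be one that is not divisible by $K$, and put

$$a_1=KMD_2,\qquad a_2=sD_2,\qquad b_1=-se_1+KMe_2 .$$

Let $c_2=M\lfloor\mu K\rfloor$, and let $c_j=\lfloor\mu d_{j-1}\rfloor$ for $j\ge3$. For $2\le j\le m$ put

$$a_{j+1}=\frac{\lambda_ja_1-Ma_2-c_ja_j}{d_j},\qquad b_j=-\lambda_je_1+Me_2+c_je_j+d_je_{j+1},$$

where the integer $\lambda_j$ is chosen such that

$$a_1/K\le a_{j+1}\le3a_1/K,\qquad\gcd(a_1,\dots,a_{j+1})=D_{j+1}.\tag{9}$$

To see that this is possible, note that (9) holds for $j=1$. Inductively, $a_{j+1}/D_{j+1}$ is an integer for every $\lambda_j$. Increasing $\lambda_j$ by one increases $a_{j+1}$ by $a_1/d_j<a_1/K$, so two consecutive values of $\lambda_j$ satisfy the inequalities. The corresponding values of $a_{j+1}/D_{j+1}$ differ by $d_1\cdots d_{j-1}$, which is prime to $d_j$. One of them is therefore not divisible by $d_j$, and this gives the gcd condition.

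*Stage 2.* From now on $d_j=1$, so $\beta_j^2=1+a_{j+1}^2/S_j$. For $j=m+1,m+2,\dots$, as long as $\delta\beta_{j-1}^2\ge1$, let $a_{j+1}$ be the least positive multiple of $a_1$ for which $\beta_j^2>\delta\beta_{j-1}^2$. Put $b_j=e_{j+1}-(a_{j+1}/a_1)e_1$. Let $E$ be the set of indices $j$ used in this stage.

We claim that $|E|=O(1)$. The minimality of $a_{j+1}$ gives $\beta_j\le\sqrt\delta\,\beta_{j-1}+a_1/\sqrt{S_j}$. Since $m$ is maximal, $K<\beta_m=O(1)$. So $m+1\in E$ and $K/2<\beta_{m+1}=O(1)$, and hence

$$\sqrt{S_j}\ge Ka_1/2\qquad\text{for }j\ge m+2.\tag{10}$$

For the remaining $j\in E$ we obtain $\beta_j\le\sqrt\delta\,\beta_{j-1}+2/K\le\frac12(1+\sqrt\delta)\beta_{j-1}$. This proves the claim. It also shows that the stage increases $S_j$ by only a bounded factor.

*Stage 3.* Let $\lambda=\lceil s/K\rceil$. For all remaining $j\le n-1$ put

$$a_{j+1}=\lambda a_1-Ma_2,\qquad b_j=-\lambda e_1+Me_2+e_{j+1}.$$

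Here $a_{j+1}=(\lambda K-s)a_1/K$ lies in $[a_1/K,a_1]$.

**Proposition 5** *The instances have the following properties.*

1. *$a=pM+e_2$ with $p\in\mathbb Z^n_{>0}$, $\ A=O(\sqrt n\,a_1)$, and $\kappa=O(\sqrt n)$.*
2. *The AHL basis is triangular, and for $j\notin E$ its $j$th vector is $\pm b_j$.*
3. *For $j\notin E$ we have $(b_j)_1\ge-9M$, $\ (b_j)_2\ge M$, and $(b_j)_i\ge0$ for $i\ge3$. Moreover, $(b_j)_{i+1}=0$ for $i\in E$.*

**Proof:** Modulo $M$ we have $a_1\equiv0$, $a_2\equiv1$, and $c_2\equiv0$, and $d_2,\dots,d_m$ are invertible. By induction $a_i\equiv0$ for all $i\ge3$. The size estimates above complete the proof of statement 1.

In Stage 1 we have $\lambda_ja_1\le(3a_1/K)(M+c_j+d_j)\le9Ma_1$. The rest of statement 3 is clear from the definitions.

For statement 2 we apply Lemma 4. By (9), the vectors $b_j$ form a triangular basis.

Let $2\le j\le m$ and $i<j$. The last term of (7) lies between $0$ and $9(c_j+d_j)/(K^2d_i)\le18/K^2$. The first term is within $1/K$ of $\mu$ if $i=j-1$, and it is $0$ or $1/K$ otherwise. So $|\mu_{ji}|<1/2$ for large $K$. By (6),

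$$\frac{\beta_j^2}{\beta_{j-1}^2}\ge\frac1{\rho^2(1+1/K)^2(1+9/K^2)} .$$

Since $\rho^{-2}+\mu^2>\delta$, inequality (8) holds for large $K$.

In Stage 2, inequality (8) holds by construction.

In Stage 3 we have $\beta_j\ge1$ and $\delta\beta_{j-1}^2<1$, which gives (8). For the first index of the stage, the latter inequality is the stopping rule of Stage 2. For later indices it follows from (10), which gives $\beta_{j-1}^2\le1+4/K^2$. The first term of (7) is $0$ or $1/K$. The last term is at most $a_1/(d_i\sqrt{S_{i+1}})\le2/K$, because $d_i>K$ for $i\le m$ and (10) applies for $i>m$. So again $|\mu_{ji}|<1/2$. □

## 3.3 The Coefficient $a_0$

**Proposition 6** *Suppose that $\ell=\lfloor M/(4Kn)\rfloor\ge9$. For $a_0=F(a)$, and for some certified $a_0\ge(\ell-1)a_1$, the AHL basis satisfies*

$$T_{\rm box}\ge\ell^{\,n-1-|E|}/A.$$

**Proof:** We exhibit many integer solutions of $ax=a_0$ just outside $P$, no two of which lie in a common box that avoids $Q$.

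Let $I$ be the set of coordinates other than $2$ and other than $j+1$ for $j\in E$. Then $a_i\le a_1$ for $i\in I$. Consider the $\ell^{|I|}$ integer vectors $x$ with $\ell\le x_i<2\ell$ for $i\in I$ and $x_i=0$ otherwise. For each of them, $ax$ is a multiple of $M$ and

$$\ell a_1\le ax<2\ell na_1\le Ma_2/2 .$$

So some value $W$ of $ax$ is attained on a set $X$ of at least $\ell^{|I|}/A$ of these vectors.

*Claim:* For both choices of $a_0$ there is a translate $U$ of $X$ whose elements are integer solutions of $ax=a_0$ with $x_1\ge9$, $x_2=-1$, and $x_i\ge0$ for $i\ge3$.

> First take $a_0=W-a_2$ and $U=X-e_2$. On $P$ we have $M\,px=a_0-x_2$ and $0\le x_2<M/2$. Since $a_0\equiv-1\pmod M$, this right-hand side is certified.
>
> Next take $a_0=F=F(a)$. The number $F+a_2$ has a nonnegative integer representation, which cannot use $a_2$. Hence $F\equiv-1\pmod M$. Since $W<Ma_2$, we can also write $F+Ma_2-W=az$ with $z\in\mathbb Z^n_{\ge0}$. Reducing modulo $M$ shows that $z_2\ge M-1$. The elements of $U=X+z-Me_2$ satisfy $ax=F$ and $x_2\ge-1$, and their other coordinates are as required. As $F$ is not representable, $x_2=-1$.

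Changing the signs of basis vectors does not affect $T_{\rm box}$. We may therefore assume that the $j$th vector of the AHL basis is $b_j$ for $j\notin E$.

Let $x\ne x'$ be elements of $U$, with coordinates $y$ and $y'$. They agree in the positions $j+1$ for $j\in E$. By Proposition 5 and triangularity, $y_j=y'_j$ for $j\in E$. They also agree in position 2, so

$$\sum_{j\notin E}(y'_j-y_j)(b_j)_2=0 .$$

The numbers $(b_j)_2$ in this sum are positive, so $y'_j\ge y_j+1$ for some $j\notin E$. Any box that contains $y$ and $y'$ then contains the coordinate vector of $x+b_j/(b_j)_2$. The second entry of this point is zero, and its other entries are nonnegative by statement 3 of Proposition 5. So the point lies in $P$, and the box meets $Q$. We conclude that $T_{\rm box}\ge|U|$. □

**Proof of Theorem 3:** Let $t=\ln M=\ln G$, and let $M\to\infty$. We have $m=O(t)$, and $n$ will be polynomial in $t$. Since $a_1=d_1\cdots d_m$, Propositions 5 and 6 give

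$$\ln A=mt-\tfrac12m^2\ln\rho+O(t),\qquad\ln T_{\rm box}\ge(n-O(1))(t-O(\ln t))-\ln A.\tag{11}$$

They also give $a_0/a_i\ge G^{1-o(1)}$ for the certified right-hand side.

Let $\theta>1$. For a constant $\zeta\in(0,1)$ take the short instance with

$$\rho=\alpha^{\zeta/2},\qquad\omega=1-\sqrt{1-\zeta/\theta^2},\qquad m=\lfloor\omega t/\ln\rho\rfloor .$$

This $m$ is admissible for large $M$ because $\omega<1$. By (11),

$$\ln A\sim\frac{(2\omega-\omega^2)t^2}{\zeta\ln\alpha}=\frac{t^2}{\theta^2\ln\alpha},\qquad\ln T_{\rm box}\ge(1-o(1))\frac{\omega^2t^2}{\zeta\ln\alpha}.$$

Thus $t\sim\theta\tau$, and $\ln T_{\rm box}/\ln A\ge(\theta-\sqrt{\theta^2-\zeta})^2/\zeta-o(1)$. This exceeds $f(\theta)-\varepsilon$ if $\zeta$ is close enough to one.

Let $\theta<1$. Take the long instance with $\rho=\alpha^{\theta^2/2}$ and $n=\lceil t^{2c}\rceil$. Then $m=t/\ln\rho+O(1)=o(n)$. By (11), $\ln A\sim t^2/(\theta^2\ln\alpha)$, so again $t\sim\theta\tau$. Since $\ln A=o(nt)$, we obtain $\ln T_{\rm box}\ge(1-o(1))nt$. □

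**Remark 1** The certified right-hand side satisfies $a_0/a_i<3M/2$ for all $i$. Complete enumeration in the original variables therefore takes $G^{(1+o(1))n}$ steps. Case 2 matches this, although a single branching on $px$ solves the instance.

# 4 Other Polynomial Time Reformulations

The instances of Section 3 are tailored to LLL. The long ones have repeated coefficients, and in all of them a gcd computation reveals $M$. We now show that, under a cryptographic assumption, neither preprocessing of $a$ nor a stronger polynomial time reduction algorithm can lower the exponent $1/2$ in the threshold.

We begin with an unconditional statement. If the first basis vector lies outside $L_C$, then some certified right-hand side has a large tree.

**Proposition 7** *Let $a$ be as in (1), and suppose that $\ell=\lfloor G/(9\kappa^2)\rfloor\ge1$. If a basis of $L_0$ has $pb_1\ne0$, then there is a certified $a_0\ge\sum_ia_i$ for which $T\ge\ell^{\,n-1}/(nA)$.*

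**Proof:** Let $u\in[0,1)^n$ be congruent to $b_1/(2pb_1)$ modulo $\mathbb Z^n$. Then $au\in\mathbb Z$ and $pu\in\frac12+\mathbb Z$. The function $ax$ takes at most $\ell nA$ values on $\{1,\dots,\ell\}^n$, so it is constant on a subset $X$ of size at least $\ell^{\,n-1}/(nA)$. Let $a_0$ be its value on $u+X$. Then $u+X\subseteq P$.

Since $\kappa\ge\sqrt n$, every $x\in P$ satisfies $|x|\le a_0/\min_ia_i\le2\ell\kappa^2$. Therefore

$$|px-a_0/M|=|rx|/M\le2\ell\kappa^2/G<1/4 .$$

On $u+X$ the values of $px$ lie in $\frac12+\mathbb Z$. It follows that these values are all equal, and that $a_0$ is certified.

Each point of $u+X$ is the sum of an integer solution of $ax=a_0$ and a real multiple of $b_1$. So its coordinates $y_2,\dots,y_{n-1}$ are integers and define a node of the ordered search. If two of these points define the same node, they differ by a multiple of $b_1$. They have the same value of $px$, so they coincide. □

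An *LWE sample* with modulus $q$ and secret $s\in\mathbb Z^d$ is a vector $(u,\ su+e\bmod q)\in\mathbb Z_q^{d+1}$, where $u$ is uniform and $e$ is a random error.

**Assumption LWE** *Let $c\in(0,1)$ be any constant, and let $q=2^{\lceil d^c\rceil}$. No probabilistic algorithm with running time polynomial in $d$ does both of the following for all large $d$:*

1. *It accepts independent uniform samples from $\mathbb Z_q^{d+1}$ with probability at least $2/3$.*
2. *It accepts independent LWE samples with probability at most $1/3$, for every secret in $\{-d,\dots,d\}^d$ and every error distribution on $\{-d,\dots,d\}$.*

This is a weak form of the usual assumption for subexponential moduli. It is supported by the quantum reductions from worst-case lattice problems of Regev (2009) and of Peikert, Regev, and Stephens-Davidowitz (2017), together with the reduction to short secrets of Applebaum et al. (2009). Our proof uses only the assumption as stated.

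**Theorem 8** *Suppose that Assumption LWE holds, and let $\varepsilon>0$. Let $\mathcal A$ be a deterministic polynomial time algorithm that computes a basis of $L_0$ from $a$. Then there is a sequence of vectors (1) with*

$$A\to\infty,\qquad n\le(\ln A)^2,\qquad\kappa\le2\sqrt n,\qquad\ln G\ge(\ln A)^{1/2-\varepsilon},$$

*together with certified right-hand sides, such that the basis $\mathcal A(a)$ has $b_1\notin L_C$ and*

$$T\ge G^{(1-o(1))n}=A^{\omega(1)} .$$

**Proof:** We turn samples into a vector $g$ of integers and run $\mathcal A$ on random combinations of its entries. Each run yields a linear relation among these entries. For uniform samples the relations soon span $g^\perp$. For LWE samples they cannot do so if $\mathcal A$ always returns $b_1\in L_C$.

Choose $c<1$ with $c/(1+c)>1/2-\varepsilon$. Put

$$n=d^2,\qquad Y=q^{d+2},\qquad H=Yq^{d+1},\qquad\nu=4\log_2H+2,\qquad\Lambda=18n\nu^2 .$$

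Encode a sample $z\in\{0,\dots,q-1\}^{d+1}$ as the integer $z_0+Y\sum_{l=1}^{d+1}z_lq^{l-1}$, where $z_0$ is drawn uniformly from $\{0,\dots,Y-1\}$. Let $g=(1,H,g_3,\dots,g_\nu)$, where $g_3,\dots,g_\nu$ encode independent samples.

The test consists of $30\nu$ rounds. In each round it forms an $n\times\nu$ matrix $C$. The first two rows are $(\Lambda,\dots,\Lambda)$ and $(\Lambda+1,\Lambda,\dots,\Lambda)$, and the other rows are independent and uniform in $\{\Lambda,\dots,2\Lambda-1\}^\nu$. Let $a=Cg$. Then $a_2=a_1+1$, so the entries of $a$ are relatively prime. Also $a_1\le a_i\le2a_1$, so $\kappa\le2\sqrt n$.

The test computes the first vector $b_1$ of $\mathcal A(a)$ and records the relation $C^Tb_1\in g^\perp$. It accepts if in some round $b_1$ is supported on the first two coordinates, or if the recorded relations span $g^\perp$. Its running time is polynomial in $d$.

*Claim 1:* For large $d$, uniform samples are accepted with probability at least $2/3$.

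> We first show that $g^\perp$ is spanned by short integer vectors. The numbers $g_3,\dots,g_\nu$ are uniform modulo $H$. Split them into two groups of size $2\log_2H$. For one group, let $\pi$ be the probability that two independent random subsets have the same sum modulo $H$. Then $\pi\ge1/H$. Two distinct subsets collide with probability $1/H$ over the choice of $g$, so the expectation of $\pi-1/H$ is at most $H^{-2}$. By Markov's inequality, $\pi<2/H$ except with probability $1/H$. In that case the subset sums cover more than half of the residues.
>
> Suppose that this happens for both groups. Then every residue is a subset sum of $g_3,\dots,g_\nu$. Using the entry $g_2=H$, we can write each integer $k\in[0,H]$ as $g\,x(k)$, where $x(k)$ is an integer vector with entries of absolute value at most $\nu$, and $x(0)=0$. The vectors $x(k+1)-x(k)-e_1$ and $x(g_l)-e_l$ lie in $g^\perp$, and their entries have absolute value at most $3\nu$. They span $g^\perp$, since modulo their span each $e_l$ equals $g_le_1$.
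>
> Now suppose that the relations recorded so far span a proper subspace $V$ of $g^\perp$. Choose one of the short vectors $v\notin V$. Partition $\{\Lambda,\dots,2\Lambda-1\}^\nu$ into maximal progressions with difference $v$, and match consecutive elements of each progression in pairs. Only last elements remain unmatched, and they form a fraction of at most $3\nu^2/\Lambda=1/(6n)$ of the set. So with probability at least $5/6$ all random rows of $C$ are matched.
>
> Condition on the pairs that contain these rows. This determines $a$, and hence $b_1$. Unless the test accepts, $(b_1)_i\ne0$ for some $i\ge3$. Given the other rows, the two choices for row $i$ lead to relations that differ by $(b_1)_iv\notin V$, so at most one of them lies in $V$. Each round therefore accepts or enlarges $V$ with probability at least $5/12$. The expected number of rounds until acceptance is less than $3\nu$, and the test accepts with probability at least $9/10-2/H$.

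*Claim 2:* For LWE samples and large $d$, there is an integer $M\in[Y,H]$ such that $\|g_l/M\|\le4d^2/q$ for all $l$.

> Let $s'=(-s,1)$ and $\varphi=\sum_{l=1}^{d+1}s'_l/(Yq^l)$. Then $\varphi H$ is an integer congruent to $1$ modulo $q$, and $1/H\le|\varphi|\le1/Y$. If $k$ encodes the sample $z$, then the fractional part of $k/(Yq^l)$ lies in $[z_l/q,(z_l+1)/q)$. Since $s'z\equiv e\pmod q$, we get $\|\varphi k\|\le(d+d^2+1)/q$. The same bound holds for $k=1$ and $k=H$. Let $M=\lfloor1/|\varphi|\rfloor$. For $0\le k\le H$, the numbers $k/M$ and $k|\varphi|$ differ by at most $H/Y^2=1/q$. This proves the claim.

For LWE samples, let $\tilde p_l$ be the integer nearest to $g_l/M$. Then $\tilde p\ge0$, $\tilde p_1=0$, and $\tilde p_2\ge1$. By Claim 2, every vector $a=Cg$ formed by the test has a decomposition (1) with $p=C\tilde p$ and

$$G\ge\frac{q}{8d^2\Lambda\nu\sqrt n}.$$

Thus $\ln G=\Omega(d^c)$, whereas $\ln A=\Theta(d^{1+c})$. For large $d$ this gives $\ln G\ge(\ln A)^{1/2-\varepsilon}$ and $n\le(\ln A)^2$.

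Suppose that, for all large $d$, the algorithm $\mathcal A$ returns a basis with $pb_1=0$ for every decomposition that arises in this way. Since $p_1=p_2>0$ and $a_2=a_1+1$, the vector $b_1$ is then never supported on the first two coordinates. Moreover, all recorded relations are orthogonal to $\tilde p$, which is not parallel to $g$. So the test never accepts LWE samples. Together with Claim 1, this contradicts Assumption LWE.

Hence, for infinitely many $d$, one of these decompositions has $pb_1\ne0$. We have $\ln\kappa=o(\ln G)$ and $\ln A=O(d\ln G)=o(n\ln G)$. Proposition 7 now provides a certified right-hand side with $T\ge G^{(1-o(1))n}=A^{\omega(1)}$. □

**Remark 2** Theorem 8 concerns the ordered search and bases that do not depend on $a_0$. We have not proved it for arbitrary branching rules, or for bases chosen separately for each right-hand side. Theorems 2 and 3 leave the behavior at $\theta=1$ undetermined.

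# Appendix: Following LLL on a Triangular Basis

**Proof of Lemma 4:** The numbers $\beta_j$ and $\|\mu_{j,j-1}\|$ are the same for all triangular bases, and $1\le\beta_j\le A$ by (6). We show by induction on $k\le n$ that, when LLL first reaches column $k+1$ of (3), the first $k-1$ vectors are the beginning of a triangular basis of $L_0$. For $k=1$ there is nothing to prove.

Let $k<n$, and consider the work of the algorithm on the first $k+1$ columns. These generate a lattice of determinant $(1+N_2^2S_{k+1})^{1/2}\le2N_2A$.

Suppose that the vector in position $k$ has a nonzero entry in the last row. Its Gram–Schmidt length is then at least $N_2>A$, so it is not exchanged with its predecessor. The Gram–Schmidt length in position $k+1$ is at most $2A<N_2/\sqrt\alpha$, so positions $k$ and $k+1$ are exchanged.

Since LLL terminates, the vector in position $k$ eventually has last entry zero. The first $k$ vectors are then part of a lattice basis and lie in the kernel of $(a_1,\dots,a_{k+1})$, which has rank $k$. So they form a triangular basis of this kernel. By (8), the $k$th vector passes test (2) after size reduction. The next vector has Gram–Schmidt length at least $N_2$ and passes as well. This completes the induction.

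Once the last column has been reached, every vector that occupies position $n$ has a nonzero entry in one of the last two rows. Its Gram–Schmidt length exceeds $A$, so the first $n-1$ vectors do not change again. Hence the AHL basis is triangular.

Up to sign, its $j$th vector is $b_j+\sum_{i<j}k_ib_i$ with integers $k_i$. Suppose that some $k_i$ is nonzero, and take the largest such $i$. The coefficient of this vector along $b_i^*$ is $\mu_{ji}+k_i$. If $|\mu_{ji}|<1/2$, this coefficient exceeds $1/2$ in absolute value, which contradicts reducedness. □
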